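\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\rd}{{\mathrm d}}
\newcommand{\KL}{{\mathrm{KL}}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Forward Euler for Wasserstein gradient flows has a sharp lifespan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Li showed that the forward-Euler scheme for the Wasserstein gradient flow of the KL divergence uses up two derivatives per step. This note determines how long the scheme lasts on analytic data, where derivatives never run out. If the initial and target potentials on the torus are analytic in a strip of half-width $R$, then at least $(R/c_*-o(1))h^{-1/2}$ steps of size $h$ can be taken, where $c_*\approx0.6949$ is an absolute constant. For the uniform target on the circle the bound is attained by every analytic datum: the number $N(h)$ of steps before the pushforward map degenerates satisfies $\liminf_{h\to0}\sqrt h\,N(h)=R/c_*$, with $R$ the maximal half-width.
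\end{abstract}

\maketitle

\smallskip
\noindent\textbf{Keywords.} optimal transport, forward Euler, analyticity, nonlinear instability

\section{Introduction}

Sampling from a density $e^{-U}$ is often posed as the minimization of $F(\rho)=\KL(\rho\,\vert\,e^{-U})$ over probability measures $\rd\rho=p\,\rd x$. Steepest descent in the Wasserstein metric gives
\begin{equation}\label{eqn:GF}
\partial_tp=\nabla\cdot\big(p\,\nabla(\ln p+U)\big)\,.\tag{WGF}
\end{equation}
Freezing the velocity for a time $h$ gives the forward-Euler scheme
\begin{equation}\label{eqn:FE}
\rho_{k+1}=(T_k)_\sharp\rho_k\,,\qquad T_k=\Id-h\nabla(\ln p_k+U)\,.\tag{FE}
\end{equation}

Xu and Li~\cite{XL24,XL25} gave two examples in which one step of~\eqref{eqn:FE} produces a measure where $F$ has no Wasserstein gradient. In the first, $\nabla U$ grows superlinearly and $T_0$ folds far from the origin. In the second, $\ln p_0$ is not $\mathcal C^2$. They also observed that each step costs two derivatives. None of this applies to analytic data on a compact domain, where any fixed number of steps is possible once $h$ is small. To approximate~\eqref{eqn:GF} on a fixed time interval, however, one needs about $1/h$ steps. We ask how many are available.

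We work on the torus. Let $N(h)$ be the first $k$ for which $T_k$ is not a diffeomorphism, and let $R$ be the half-width of the largest complex strip on which $\ln p_0$ and $U$ are holomorphic. For the uniform target on the circle, we prove that every positive analytic density satisfies
\begin{equation}\label{eqn:main}
\liminf_{h\to0}\sqrt h\,N(h)=\frac{R}{c_*}\,,\qquad c_*=\max_{y>1}\frac{\ln(y^2-1)}{y}\approx0.6949\,.
\end{equation}
The inequality $\geq$ holds in every dimension and for every analytic target. Thus the failure found in~\cite{XL24} extends to every analytic datum on the circle whose logarithm is not entire. It occurs after a time of order $\sqrt h$, and no analytic example on the torus fails sooner than~\eqref{eqn:main} says. The lower limit is a limit for some data and not for others. We do not prove the inequality $\leq$ for nonuniform targets.

The constant comes from classical stability analysis~\cite{L07}. Suppose that the Fourier mode $\xi=y/\sqrt h$ starts with size $e^{-R\xi}$ and is multiplied by $1-y^2$ at each step. It then reaches size one after $Rh^{-1/2}y/\ln(y^2-1)$ steps, and $c_*$ corresponds to the fastest $y$. This reasoning has two gaps. First, nonlinear interactions feed the mode at the same exponential order $e^{-R\xi}$ and could cancel it. We exclude this for all data by continuing the scheme to complex step sizes. Second, a mode of size one could saturate without destroying the map. We show that the profile it generates always folds within finitely many further steps.

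The closest earlier results are those of~\cite{XL24,XL25}, whose first example is revisited in~\cite{HH25}. Explicit schemes converge for suitable dissipative vector fields~\cite{CSS23}, but that theory does not cover the KL divergence, as discussed in~\cite{XL25}. The use of~\eqref{eqn:FE} for sampling is studied in~\cite{TCT26}, while~\cite{JKO98,SKL20} treat the entropy implicitly. We know of no earlier bound on the lifespan for analytic data.

Several of our tools are borrowed. Shrinking strips and weighted Fourier algebras come from Cauchy--Kovalevskaya theory~\cite{C90,GN21} and from work on vortex sheets~\cite{DR88,CO89}, where complex singularities also travel to the real axis. The passage from linear to nonlinear growth follows the pattern of~\cite{FSV97,DG06}. Correcting an observable to cancel a truncation error is in the spirit of backward error analysis~\cite{HLW06}.

Section~\ref{sec:prelim} fixes notation and rewrites the scheme along particle paths. Section~\ref{sec:main} proves the two halves of~\eqref{eqn:main} and gives three examples.

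\section{Basics and notations for the scheme}\label{sec:prelim}

\subsection{Basic notations}
Let $\T^d=(\mathbb R/2\pi\mathbb Z)^d$. We assume that $u=\ln p_0$ and $U$ are real analytic on $\T^d$, and we put $s=\nabla u$. In terms of Fourier coefficients,
\[
R=\sup\Big\{a:\sum_{\xi\in\mathbb Z^d}e^{a|\xi|}\big(|\hat u(\xi)|+|\hat U(\xi)|\big)<\infty\Big\}\in(0,\infty]\,.
\]
The step size will sometimes be complex. We always write
\[
\e=|h|^{1/2}\,,\qquad y=\e|\xi|\,,\qquad z=h|\xi|^2\,.
\]

The derivative of $y^{-1}\ln(y^2-1)$ has the sign of the decreasing function $2+2/(y^2-1)-\ln(y^2-1)$. Hence the maximum in~\eqref{eqn:main} is attained at a single point $y_*\in(\pi,3.2)$. Put
\[
\Lambda=y_*^2-1=e^{c_*y_*}\approx9.186\,,\qquad q(y)=c_*y-\ln^+|1-y^2|\,.
\]
The function $q$ is $4$-Lipschitz, satisfies $0\le q(y)\le c_*y$, and vanishes only at $0$ and $y_*$. Moreover $q(y)=O((y-y_*)^2)$ near $y_*$, and $q(y)/y\to c_*$ at infinity.

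For a function $\sigma$ on $[0,\infty)$, possibly constant, define
\[
\|f\|_\sigma=\sum_\xi e^{|\xi|\sigma(y)}|\hat f(\xi)|\,.
\]
Vector and matrix coefficients carry the Euclidean norm, and $\|\cdot\|_\infty$ denotes the supremum over real $x$. We call $\sigma$ \emph{admissible} if it is nonnegative and nonincreasing, and $y\sigma(y)$ is nondecreasing. In that case $|\xi|\sigma(\e|\xi|)$ is subadditive, so $\|fg\|_\sigma\le\|f\|_\sigma\|g\|_\sigma$.

We use two classical facts. The first is the two-constants theorem~\cite[Section 4.3]{R95}. Let $\Omega\subset\mathbb C$ be a bounded domain, $I\subset\Omega$ a closed segment of positive length, and $\mathcal K\subset\Omega$ compact. Then there is $\lambda\in(0,1]$ such that every bounded holomorphic $f$ on $\Omega$ satisfies
\begin{equation}\label{eqn:twoconst}
\sup_{\mathcal K}|f|\le\big(\sup_I|f|\big)^{\lambda}\big(\sup_\Omega|f|\big)^{1-\lambda}\,.
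\end{equation}
The second concerns functions $f$ on $\T$ with frequencies in the window $W_\alpha=\{\xi:|y-y_*|\le\alpha\}$, where $0<\alpha\le1/4$:
\begin{align}
&|f(x)|\le e^{(y_*+\alpha)|\mathrm{Im}\,x|/\e}\|f\|_\infty\quad\text{for }x\in\mathbb C\,,\label{eqn:B1}\\
&\|\e^2f''+y_*^2f\|_\infty+\|f(\cdot+2\pi\e/y_*)-f\|_\infty\le C\alpha\|f\|_\infty\,.\label{eqn:B2}
\end{align}
The bound~\eqref{eqn:B1} is Bernstein's inequality. In~\eqref{eqn:B2} both symbols vanish at $\e\xi=\pm y_*$, so after a smooth cutoff at scale $\alpha$ their kernels have $L^1$ norm $O(\alpha)$.

\subsection{The scheme along particle paths}
Let $X_k=T_{k-1}\circ\dots\circ T_0=\Id+Y_k$, with $Y_0=0$. For $k\le N(h)$ we have $p_k\circ X_k=p_0/\det DX_k$, and therefore
\begin{equation}\label{eqn:X}
X_{k+1}=X_k-h\nabla U(X_k)-h(DX_k)^{-\top}\big(s-\nabla\ln\det DX_k\big)\,.
\end{equation}
A local diffeomorphism of $\T^d$ homotopic to the identity is a diffeomorphism. So $N(h)\ge k$ exactly when $\det DX_1,\dots,\det DX_k$ are everywhere positive. For complex $h$ we take~\eqref{eqn:X} as the definition of the scheme.

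When $d=1$ and $U$ is constant, put $w_k=1-X_k'$ and $L=1+h\partial^2$. Then $w_0=0$ and $w_{k+1}=\Phi(w_k)$, where
\begin{equation}\label{eqn:w}
\Phi(w)=w+h\,\partial(\partial+s)\frac1{1-w}=Lw+hs'+h(sG)'+h(wG)''
\end{equation}
and $G=w/(1-w)$.

\section{Survival and breakdown}\label{sec:main}

\subsection{Analyticity postpones the breakdown}
The following estimate allows each frequency to use up the strip at its own speed.

\begin{proposition}\label{prop:strip}
Fix $0<a<R$ and $0<\delta\le1$. There are $C,\e_0>0$, depending only on $u,U,a,\delta$, with the following property. Let $h\in\mathbb C$ with $0<\e\le\e_0$, and let $g\ge0$ satisfy $|1-z|\le e^{yg(y)}$ for all $\xi$. If $\sigma_k=a-k\e(g+\delta)$ is admissible for all $k\le K$, then~\eqref{eqn:X} is defined up to step $K$, and
\[
\|Y_k\|_{\sigma_k}+\|DY_k\|_{\sigma_k}\le C\e\qquad\text{for }k\le K\,.
\]
\end{proposition}

\begin{theorem}\label{thm:lower}
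For all real analytic $\ln p_0$ and $U$ on $\T^d$,
\[
\liminf_{h\to0}\sqrt h\,N(h)\ge R/c_*\,.
\]
\end{theorem}

\begin{proof}
Take $h>0$ and $g\equiv c_*$. For small $h$, Proposition~\ref{prop:strip} gives $\|DY_k\|_\infty<1$ whenever $k\e\le a/(c_*+\delta)$. Let $a\uparrow R$ and $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:strip}]
Write $A_k=DY_k$. Equation~\eqref{eqn:X} reads $Y_{k+1}=Y_k+h\nabla(\nabla\cdot Y_k)+hE_k$, with
\[
E_k=-\nabla U(\Id+Y_k)-(I+A_k)^{-\top}s+\mathcal Q(A_k)\nabla A_k\,.
\]
Here $\mathcal Q$ is a tensor-valued power series, convergent near $0$, with $\mathcal Q(0)=0$. Put
\[
M_k=|\hat Y_k(0)|+\|A_k\|_{\sigma_k}\,,\qquad B_k=\sum_\xi\min(y,1)\,e^{|\xi|\sigma_k}|\hat A_k(\xi)|\,.
\]
Both $\|Y_k\|_{\sigma_k}$ and $B_k$ are at most $M_k$.

The linear part has symbol $I-h\xi\xi^\top$, whose operator norm is at most $\max(1,|1-z|)\le e^{yg(y)}$. Passing from $\sigma_k$ to $\sigma_{k+1}$ multiplies the weight by $e^{-yg(y)-\delta y}$, and $e^{-\delta y}\le1-\frac\delta2\min(y,1)$. So the linear part contributes at most $M_k-\frac\delta2B_k$ to $M_{k+1}$. The same factor $e^{-\delta y}$ gives
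\[
\e\|\nabla A_k\|_{\sigma_{k+1}}+\e^2\|\nabla^2A_k\|_{\sigma_{k+1}}\le CB_k\,.
\]
For $f=\nabla U$ or $D^2U$, the algebra property gives
\[
\|f(\Id+Y_k)\|_{\sigma_{k+1}}\le\sum_\xi|\hat f(\xi)|e^{(a+M_k)|\xi|}\,,
\]
which is bounded when $M_k$ is below a fixed small constant. Estimating $hE_k$ and $hDE_k$ by the product rule, we then obtain
\[
M_{k+1}\le M_k-\tfrac\delta2B_k+C(\e+M_k)B_k+C\e^2\,.
\]
Admissibility forces $K\e\le a/\delta$. For small $\e$, induction now gives $M_k\le Ck\e^2\le C(a/\delta)\e$, since the third term is then absorbed by the second.
\end{proof}

\subsection{Every analytic datum attains the bound}
In this subsection $d=1$, $U$ is constant and $R<\infty$. For complex $h=\zeta\e^2$, define
\[
\gamma(y)=\sup_{0<t\le y}\frac{\ln^+|1-\zeta t^2|}{t}\,,\qquad\gamma(0)=0\,.
\]
This function is nondecreasing and at most $\min(y,1)$. The numerator is $3$-Lipschitz, because $2t/\max(1,t^2-1)\le3$. So is $y\gamma(y)$, which agrees with the numerator except on intervals where $\gamma$ is constant. Hence Proposition~\ref{prop:strip} applies with $g=\gamma$ when $a\ge R/2$ and $k\e\le R/8$. Using it with a slightly larger $a$ and a small $\delta$, we find that for every $a<R$ and all small complex $h$,
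\begin{equation}\label{eqn:apriori}
\|Y_k\|_{a-k\e\gamma}+\|w_k\|_{a-k\e\gamma}\le C_a\e\qquad\text{for }k\e\le R/8\,.
\end{equation}
In particular the denominators in~\eqref{eqn:w} do not vanish in this range, so $Y_k$ and $w_k$ are holomorphic in $h$.

Call a sequence of positive step sizes $h\to0$ \emph{excited} if~\eqref{eqn:apriori} is nearly attained at the fastest frequency. Precisely, we require integers $K=K(h)$ and $\xi_h$ such that
\begin{equation}\label{eqn:excited}
K\e\to\kappa\in(0,R/8)\,,\qquad\e\xi_h\to y_*\,,\qquad|\hat w_K(\xi_h)|\ge e^{-(R-c_*\kappa+o(1))\xi_h}\,.
\end{equation}

\begin{proposition}\label{prop:excited}
An excited sequence exists.
\end{proposition}

\begin{proposition}\label{prop:fold}
Along every excited sequence, $\sqrt h\,N(h)\to R/c_*$.
\end{proposition}

Together with Theorem~\ref{thm:lower}, which also covers $R=\infty$, these propositions give the main result.

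\begin{theorem}\label{thm:main}
For the uniform target on $\T$ and every positive real analytic density $p_0$,
\[
\liminf_{h\to0}\sqrt h\,N(h)=R/c_*\,.
\]
\end{theorem}

The breakdown is of the kind exhibited in~\cite{XL24}. For $k=N(h)$ the derivative $T_k'$ has a zero, so mass of order $r$ is sent into an interval of length $O(r^2)$. Thus $\rho_{k+1}$ has no bounded density, and its Fisher information is infinite. Data depending on one coordinate show that Theorem~\ref{thm:lower} is sharp in every dimension.

\begin{proof}[Proof for Proposition~\ref{prop:excited}]
Suppose that there is no excited sequence. Then there is $\theta\in(0,1)$ such that, for all large positive integers $\xi$ and all integers $k\in[R\xi/300,R\xi/32]$, the function
\[
f(z)=e^{R\xi}(1-z)^{-k}\,\hat w_k(\xi)\big|_{h=z/\xi^2}
\]
satisfies $|f|\le e^{-\theta\xi}$ on $[y_*^2-\theta,y_*^2]$. Indeed, counterexamples with $\theta\to0$ and $\xi\to\infty$ would contain a subsequence satisfying~\eqref{eqn:excited}. We will deduce that $u$ is holomorphic in a strip wider than $R$.

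\smallskip\noindent\emph{Step 1: the gain spreads to complex step sizes.}
With $z=\zeta y^2$, the $y$-derivative of $y^{-1}\ln|1-z|$ has the sign of
\[
H(z)=2+2\,\mathrm{Re}\frac1{z-1}-\ln|1-z|\,.
\]
Since $2-2/m-\ln m>0$ for $1<m\le4.5$, we have $H>0$ on the annulus $1<|1-z|<4.5$. Let $\Omega$ be the set of $z$ such that $|z|<16$, $|1-z|>1$, and $H(tz)>0$ for all $t\in(0,1]$ with $|1-tz|>1$.

Along a ray from the origin, $|1-z|$ increases once it exceeds $1$. So $\Omega$ contains the annulus, and every point of $\Omega$ is joined to it radially within $\Omega$. The set is open, because the condition on $H$ need only be checked where $|1-tz|\ge4.5$. Thus $\Omega$ is a domain. It contains the interval $(2,y_*^2)$, and
\begin{equation}\label{eqn:gamma}
e^{y\gamma(y)}=|1-z|\qquad\text{for }z\in\Omega\,.
\end{equation}
By~\eqref{eqn:apriori} and~\eqref{eqn:gamma}, $|f|\le e^{o(\xi)}$ on $\Omega$, uniformly in $k$. Apply~\eqref{eqn:twoconst} with $I=[y_*^2-\theta,y_*^2-\theta/2]$. We obtain $\eta\in(0,R/200]$ such that
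\begin{equation}\label{eqn:gain}
|\hat w_k(\xi)|\le e^{-(R+2\eta)|\xi|}|1-z|^k\qquad\text{if }y\le1.8\text{ and }|1-z|\ge e^{1/16}\,,
\end{equation}
for all large $|\xi|$ and $k/|\xi|\in[R/300,R/32]$. Negative $\xi$ are covered by conjugating $h$.

\smallskip\noindent\emph{Step 2: unstable modes grow slowly at early times.}
Fix $a\in(R/2,R)$, and choose $\delta\in(0,1/4]$ with $a'=a+\delta R/128<R$. Let $h$ be small and complex, and put $K=\lfloor R/(128\e)\rfloor$. Let $\chi$ equal $1$ on $[0,\sqrt3]$, vanish on $[1.8,\infty)$, and be affine in between. For $0\le t\le\eta$ and $k\le K$, put
\[
\sigma_k^t=a+\delta k\e-\max\{k\e/4,\ k\e\gamma-t\chi\}\,,\qquad M(t)=\max_{k\le K}\|w_k\|_{\sigma_k^t}\,.
\]
The function $\sigma_k^t$ is nonincreasing and at most $a$. It is admissible, because $y$ times the maximum in its definition has Lipschitz constant at most $3R/128+30\eta<a$. We claim that
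\begin{equation}\label{eqn:slow}
M(\eta)\le C_a\e\,.
\end{equation}

Consider the band $\mathcal B=\{\xi:y\le1.8,\ \gamma(y)\ge1/4\}$. Outside $\mathcal B$, and everywhere if $t=0$, we have $\sigma_k^t\le a'-k\e\gamma$. So~\eqref{eqn:apriori} gives $M(0)\le C\e$, and for every $t$ it bounds the contribution of frequencies outside $\mathcal B$ by $C\e$.

Let $m_k$ be the contribution of $\mathcal B$ to $\|w_k\|_{\sigma_k^t}$. On $\mathcal B$ we have $y\ge1/4$, the point $z$ lies in the annulus, and $|1-z|=e^{y\gamma}\ge e^{1/16}$. Thus~\eqref{eqn:gain} applies with $k=K$, and
\[
m_K\le\sum_{\xi\in\mathcal B}e^{-\eta|\xi|}\le C\e\,.
\]
On $\mathcal B$ we also have $\sigma_k^t-\sigma_{k+1}^t\le\e(\gamma-\delta)$. Take Fourier coefficients in~\eqref{eqn:w} and divide by $1-z$. If $M(t)\le1/2$, the algebra property gives the backward estimate
\[
m_k\le e^{-\delta/4}m_{k+1}+C\big(\e+M(t)^2\big)\,.
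\]
Consequently $M(t)\le1/2$ implies $M(t)\le C(\e+M(t)^2)$. The function $M$ is continuous, since $t$ affects only finitely many frequencies. For small $\e$ it therefore stays $O(\e)$ on $[0,\eta]$, which proves~\eqref{eqn:slow}.

\smallskip\noindent\emph{Step 3: an observable that evolves almost linearly.}
Fix a large integer $\xi$, put $h=z/\xi^2$ and $n=\lfloor\eta\xi/2\rfloor$, and define for $k\le n$
\[
Q_k(z)=\frac1{2\pi}\int_\T e^{-i\xi X_k}\Big[1-\frac z2\big(u-\ln X_k'\big)\Big]p_0\,\rd x\,.
\]
By~\eqref{eqn:apriori} this is holomorphic in $|z|<16$. For small $z>0$ it equals $\hat p_k(\xi)-\frac z2\widehat{p_k\ln p_k}(\xi)$. In this step only orders of vanishing at $z=0$ matter, so constants may depend on $\xi$.

Let $p$ be any smooth positive density, $p^+$ its image under one step, and $\mathcal I$ the $\xi$-th Fourier coefficient of $(p')^2/p$. Expanding $\int e^{-i\xi(x-hp'/p)}p\,\rd x$ gives
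\[
\widehat{p^+}(\xi)=(1-z)\hat p(\xi)-\tfrac12hz\,\mathcal I+O(h^3)\,.
\]
From $p^+=p+hp''+O(h^2)$ and $(1+\ln p)p''=(p\ln p)''-(p')^2/p$ we get
\[
\widehat{p^+\ln p^+}(\xi)=(1-z)\,\widehat{p\ln p}(\xi)-h\,\mathcal I+O(h^2)\,.
\]
The terms containing $\mathcal I$ cancel in $Q$. By Taylor's formula with integral remainder,
\[
r_k:=Q_{k+1}-(1-z)Q_k=h^3\mathcal F(X_k,h)\,,
\]
where $\mathcal F(X,h)$ is the integral of a smooth function of $x$, $h$, $X(x)$ and finitely many derivatives of $X$. Let $\Delta$ be the forward difference in $k$. By~\eqref{eqn:X}, $X_{k+1}-X_k$ is $h$ times such a function, so $\Delta$ turns a functional of this type into $h$ times another one. Hence $\Delta^jr_0=O(z^{j+3})$. Iterating $\Delta Q_k=-zQ_k+r_k$ yields
\begin{equation}\label{eqn:Delta}
\begin{aligned}
\Delta^nQ_0&=(-z)^nQ_0+\sum_{j<n}(-z)^{n-1-j}\Delta^jr_0\\
&=(-z)^n\Big(\hat p_0(\xi)-\frac z2\,\widehat{p_0u}(\xi)\Big)+O(z^{n+2})\,.
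\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 4: the contradiction.}
Let $|z|=3$ and $k\le n$. Then $k\e\le\eta$, so $k\le K$ and $\sigma_k^\eta(\sqrt3)\ge a-k\e/4$. The number $Q_k(z)$ is the $\xi$-th Fourier coefficient of
\[
e^{-i\xi Y_k}\Big[1-\frac z2\big(u-\ln(1-w_k)\big)\Big]p_0\,.
\]
By~\eqref{eqn:apriori} and~\eqref{eqn:slow}, $\|\xi Y_k\|_{\sigma_k^\eta}\le\xi\big(|\hat Y_k(0)|+M(\eta)\big)\le C_a$. So this function has $\sigma_k^\eta$-norm at most $C_a$, and $|Q_k(z)|\le C_ae^{-a\xi}e^{k\sqrt3/4}$. Since $1+e^{\sqrt3/4}<2.6$, we get $|\Delta^nQ_0|\le C_ae^{-a\xi}2.6^n$ on $|z|=3$. Cauchy's estimate and~\eqref{eqn:Delta} give
\[
|\hat p_0(\xi)|+|\widehat{p_0u}(\xi)|\le C_ae^{-a\xi}(2.6/3)^{\eta\xi/2}\,.
\]
The number $\eta$ does not depend on $a$. Taking $a$ close to $R$, we see that the real functions $p_0$ and $p_0u$ extend holomorphically to a strip of half-width greater than $R$. Their quotient $u$ is meromorphic there. A pole of $u$ would be an essential singularity of $e^u=p_0$, so there is none. This contradicts the definition of $R$.
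\end{proof}

To prove Proposition~\ref{prop:fold} we will magnify space by $1/\e$. In the limit, the Jacobians $J=X'$ obey
\begin{equation}\label{eqn:limit}
J_{m+1}=J_m-(1/J_m)''\,.
\end{equation}
This recursion cannot sustain an oscillation of short period, whatever its shape.

\begin{proposition}\label{prop:periodic}
Let $J_0>0$ be real analytic, nonconstant and $\lambda$-periodic, with $\mu=\int_0^\lambda J_0\,\rd x<\sqrt8$. Then there are $m$ and $x_0$ such that $J_0,\dots,J_{m-1}$ are defined and positive near $x_0$, and $J_m(x_0)<0$.
\end{proposition}

\begin{proof}
While the iterates are positive, their integral over a period remains $\mu$. Put $E_m=\int_0^\lambda|J_m-\mu/\lambda|\,\rd x$ and $f=1/J_m$. The mean absolute deviation of a function under any probability measure is at most half its oscillation. By periodicity,
\[
\osc f\le\frac12\int_0^\lambda|f'|\le\frac\lambda4\osc f'\le\frac\lambda8\int_0^\lambda|f''|\le\frac\lambda8(E_m+E_{m+1})\,.
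\]
Under the probability measure $J_m\,\rd x/\mu$ the mean of $f$ is $\lambda/\mu$, so
\[
E_m=\frac{\mu^2}\lambda\int_0^\lambda\Big|f-\frac\lambda\mu\Big|\frac{J_m}\mu\,\rd x\le\frac{\mu^2}{2\lambda}\osc f\le\frac{\mu^2}{16}(E_m+E_{m+1})\,.
\]
Since $\mu^2<8$ and $E_0>0$, the sequence $E_m$ grows geometrically. But $J_m>0$ implies $E_m\le2\mu$. So there is a first $m$ with $\min J_m\le0$.

If the minimum is negative we are done. Otherwise $J_m$ is analytic, nonnegative and not identically zero, so it has a zero of finite even order. Near this zero $(1/J_m)''\to+\infty$. Hence there is a point where $J_m>0$ and $J_{m+1}<0$.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:fold}]
Put $\tau=R/c_*$ and $\ell_k=R-c_*k\e$. We consider $K\le k\le3\tau/(2\e)$, with $K$ as in~\eqref{eqn:excited}. All estimates are for $\e$ sufficiently small in terms of the other parameters.

\smallskip\noindent\emph{Step 1: linearization.}
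Let $P$ be the Fourier projection onto $y\le\sqrt2$, and define
\[
\bar w_K=Pw_K\,,\qquad\bar w_{k+1}=P\Phi(\bar w_k)\,,\qquad e_k=(1-P)\Phi(\bar w_k)\,.
\]
For $y\le\sqrt2$ we have $|1-y^2|\le1$ and $\gamma(y)=0$. So~\eqref{eqn:apriori} gives $\|\bar w_K\|_a\le C_a\e$, and the induction in Proposition~\ref{prop:strip} applies to the projected recursion with $g=0$ and arbitrarily small $\delta$. Thus
\begin{equation}\label{eqn:bar}
\|\bar w_k\|_a+\|e_k\|_a\le C_a\e\qquad\text{for every }a<R\,.
\end{equation}
The difference $v_k=w_k-\bar w_k$ satisfies
\begin{equation}\label{eqn:v}
v_{k+1}=(L+S_k)v_k+e_k+h\,\partial(\partial+s)\frac{v_k^2}{(1-\bar w_k)^2(1-\bar w_k-v_k)}\,,
\end{equation}
where
\[
S_kv=\e\sum_{\mu=1}^2(\e\partial)^\mu(f_{\mu,k}v)\,,\quad f_{1,k}=\frac s{(1-\bar w_k)^2}\,,\quad f_{2,k}=\frac{(1-\bar w_k)^{-2}-1}\e\,.
\]
By~\eqref{eqn:bar}, $\|f_{\mu,k}\|_a\le C_a$. Hence multiplication by $f_{\mu,k}$ is bounded by $C_a$ in the norm $\sum e^{\varphi(\xi)}|\hat v(\xi)|$ whenever $\varphi$ is $a$-Lipschitz. Define the linear approximation by
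\[
Z_K=v_K\,,\qquad Z_{k+1}=(L+S_k)Z_k+e_k\,.
\]

\smallskip\noindent\emph{Step 2: the time at which $Z_k$ becomes large.}
For $0<\beta<R/4$, introduce the weights
\begin{align*}
\varphi_k&=(\ell_k-\beta)|\xi|+\theta(k-K)q(y)+\theta(3-y)_+/\e\,,\\
\psi_k&=\ell_k|\xi|-\theta|y-y_*|/\e\,.
\end{align*}
We fix $\theta\in(0,1/2]$, independently of $\beta$, so small that two conditions hold. First, both weights are $a_0$-Lipschitz in $\xi$ for some fixed $a_0<R$. Second, $\varphi_K\le(R-\beta-K\e\gamma)|\xi|$ for $y>\sqrt2$. This is possible because $\kappa>0$, $\gamma\le c_*$ and $\gamma(3)<c_*$.

We have $\varphi_{k+1}-\varphi_k=-c_*y+\theta q(y)$, which is at most $-\ln^+|1-y^2|$ and at most $-c_*y/2$. From the weight $\varphi_k$ to the weight $\varphi_{k+1}$, the operator $L$ therefore has norm at most $1$, and $S_k$ has norm $O(\e)$. The functions $Z_K$ and $e_k$ have frequencies $y>\sqrt2$, so their weighted norms are at most $C_\beta\e$ by~\eqref{eqn:apriori} and~\eqref{eqn:bar}. As there are $O(1/\e)$ steps,
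\begin{equation}\label{eqn:upper}
\sum_\xi e^{\varphi_k(\xi)}|\hat Z_k(\xi)|\le C_\beta\,.
\end{equation}

For a lower bound, let $m_k=\sum_{\xi\in W_\alpha}e^{\psi_k}|\hat Z_k|$ with $\alpha$ small. If $\beta$ is small in terms of $\alpha$, then $\psi_k-\varphi_k\le-\theta\alpha/(2\e)$ outside $W_\alpha$. On $W_\alpha$ we have $|1-y^2|e^{\psi_{k+1}-\psi_k}=e^{-q(y)}\ge e^{-C\alpha^2}$. By~\eqref{eqn:bar}, $e_k$ contributes at most $e^{-c_*\kappa/\e}$ to $m_{k+1}$. Hence
\[
m_{k+1}\ge(e^{-C\alpha^2}-C\e)m_k-C_\alpha e^{-\theta\alpha/(2\e)}\,.
\]
By~\eqref{eqn:excited}, $m_K\ge e^{-o(1/\e)}$. It follows that $m_k\ge e^{-C'\alpha^2/\e}$ throughout, for every small $\alpha$, with $C'$ independent of $\alpha$.

If $k\e$ tends to a limit greater than $\tau$, then $\ell_k$ has a negative limit and $m_k\le C\e^{-1}e^{2\ell_k/\e}\|Z_k\|_\infty$. Choosing $\alpha$ small shows that $\|Z_k\|_\infty\to\infty$. On the other hand, for each $\tau'<\tau$, the bound~\eqref{eqn:upper} gives $\|Z_k\|_\infty\to0$ uniformly for $k\e\le\tau'$. Fix a small $\delta>0$, and let $n$ be the first index with $\|Z_n\|_\infty\ge\delta$. We have shown that
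\begin{equation}\label{eqn:n}
n\e\to\tau\,.
\end{equation}

\smallskip\noindent\emph{Step 3: decay backward from step $n$.}
Fix $\omega>0$ with $\omega\le c_*/2$, $\omega\le\theta/(24\tau)$, and $\omega y\le q(y)$ for all $y\ge3.5$. For $K\le k\le n$, put
\[
j=n-k\,,\qquad c=c_*-\omega\,,\qquad b_k=(1+cj)\e\,,\qquad|f|_k=\sup_{|\mathrm{Im}\,x|\le b_k}|f(x)|\,.
\]
The widths $b_k$ stay below a fixed number less than $R$. We claim that
\begin{equation}\label{eqn:Z}
|Z_k|_k\le C\delta e^{-2.5\omega j}\,,
\end{equation}
with $C$ independent of $\delta$.

Since $\ell_k=\ell_n+c_*j\e$ and $\ell_n\to0$, we have $b_k|\xi|-\varphi_k\le-2.5\omega j+2\beta y/\e-\Theta$, where
\[
\Theta=\omega j(y-2.5)+\theta(k-K)q(y)+\theta(3-y)_+/\e\,.
\]
For $y\le2.75$ the choice of $\omega$ gives $\Theta\ge\theta/(8\e)$. For $y\ge2.75$ we have $\Theta\ge\omega jy/11+\theta(k-K)q(y)$, and $j+(k-K)\sim(\tau-\kappa)/\e$. So for each $\alpha>0$ there is $\nu=\nu(\alpha)\in(0,R)$ such that $\Theta\ge2\nu(1+y)/\e$ whenever $\xi\notin W_\alpha$ or $j\ge\alpha/\e$. Let $Z_k^{\rm out}$ be the part of $Z_k$ with frequencies outside $W_\alpha$. Taking $\beta<\nu$ in~\eqref{eqn:upper} gives
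\begin{equation}\label{eqn:out}
\|Z_k^{\rm out}\|_{b_k}\le e^{-2.5\omega j-\nu/\e}\,,
\end{equation}
and the same bound for all of $Z_k$ when $j\ge\alpha/\e$. This proves~\eqref{eqn:Z} whenever $j\e$ is bounded below by a positive constant.

Now fix $\alpha$ small in terms of $\omega$. It remains to treat $j\le\nu/(5\e)$, where $\Lambda^j\le e^{\nu/(2\e)}$. We have $L+\Lambda=\e^2\partial^2+y_*^2$, and $\|e_k\|_\infty\le e^{-R/\e}$ by~\eqref{eqn:bar}. Applying~\eqref{eqn:B1}--\eqref{eqn:B2} to $Z_k-Z_k^{\rm out}$ and~\eqref{eqn:out} to the rest, we obtain for $k<n$
\[
\|Z_{k+1}+\Lambda Z_k\|_\infty\le C\alpha\|Z_k\|_\infty+Ce^{-\nu/\e}\,.
\]
Since $\|Z_{n-1}\|_\infty<\delta$, this gives $\|Z_n\|_\infty\le10\delta$. Iterating backward gives $\|Z_k\|_\infty\le11\delta(\Lambda-C\alpha)^{-j}$. Finally,
\[
c(y_*+\alpha)-\ln(\Lambda-C\alpha)=-\omega y_*+O(\alpha)\le-2.5\omega\,,
\]
so~\eqref{eqn:B1} and~\eqref{eqn:out} yield~\eqref{eqn:Z}.

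\smallskip\noindent\emph{Step 4: the nonlinear remainder.}
For $\mu\in\{1,2\}$ and $K\le l<k\le n$ we have
\begin{equation}\label{eqn:semigroup}
\big|(\e\partial)^\mu L^{k-l-1}f\big|_k\le Ce^{4\omega(k-l)}|f|_l\,.
\end{equation}
To see this, put $m=k-l$. The function on the left is obtained from the average of the two translates $f(\cdot\pm icm\e)$ by the multiplier
\[
t\mapsto\frac{(it)^\mu(1-t^2)^{m-1}}{\cosh(cmt)}\,,\qquad t=\e\xi\,.
\]
Since $|1-y^2|e^{-cy}\le e^{\omega y-q(y)}\le e^{3.5\omega}$, this multiplier has $H^1(\mathbb R)$ norm at most $Cme^{3.5\omega m}$. That norm controls the $L^1$ norm of its kernel, which proves~\eqref{eqn:semigroup}.

Let $r_k=v_k-Z_k$, so that $r_K=0$. As long as $|v_k|_k\le1/4$, equation~\eqref{eqn:v} gives
\[
r_{k+1}=Lr_k+(\e\partial)^2\frac{v_k^2}{1-v_k}+\e\sum_{\mu=1}^2(\e\partial)^\mu g_{\mu,k}\,,\qquad|g_{\mu,k}|_k\le C\big(|r_k|_k+|v_k|_k^2\big)\,.
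\]
By Duhamel's formula and~\eqref{eqn:semigroup},
\[
|r_k|_k\le C\sum_{K\le l<k}e^{4\omega(k-l)}\big(|v_l|_l^2+\e|r_l|_l\big)\,.
\]
The square of~\eqref{eqn:Z} decays at the rate $5\omega>4\omega$. For small $\delta$, induction on $k$ therefore shows that the scheme is defined up to step $n$, and that
\begin{equation}\label{eqn:r}
|r_k|_k\le C_1\delta^2e^{-5\omega j}\,,\qquad|v_k|_k\le C\delta e^{-2.5\omega j}\le1/4\,,
\end{equation}
with constants independent of $\delta$.

The remainder is also asymptotically periodic. Let $\mathcal Df=f(\cdot+2\pi\e/y_*)-f$. By~\eqref{eqn:B1}, \eqref{eqn:B2} and~\eqref{eqn:out} with $\alpha$ arbitrarily small, $|\mathcal DZ_{n-j}|_{n-j}\to0$ for each fixed $j$. Put
\[
d_j=\limsup_{h\to0}e^{5\omega j}|\mathcal Dr_{n-j}|_{n-j}\le2C_1\delta^2\,.
\]
The operator $\mathcal D$ commutes with $L$, and $|\mathcal D(v_l^2/(1-v_l))|_l\le C|v_l|_l|\mathcal Dv_l|_l$. Apply $\mathcal D$ to Duhamel's formula and let $h\to0$, using~\eqref{eqn:r} to dominate the sum. This gives
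\[
d_j\le C\delta\sum_{j'>j}e^{-\omega(j'-j)}d_{j'}\,.
\]
For small $\delta$ it follows that $d_j=0$ for all $j$.

\smallskip\noindent\emph{Step 5: the fold.}
Choose $x_h\in\T$ with $|Z_n(x_h)|\ge\delta$. By Montel's theorem, every subsequence has a further subsequence along which $Z_n(x_h+\e x)$ and $r_n(x_h+\e x)$ converge locally uniformly in $|\mathrm{Im}\,x|<1$. Call the limits $Z$ and $r$. By~\eqref{eqn:B2} and~\eqref{eqn:out}, $Z''+y_*^2Z=0$, so $Z$ is a sinusoid of amplitude at least $\delta$. By Step 4, $r$ has the same period $2\pi/y_*<2$, and $|r|\le C_1\delta^2$. For small $\delta$, the function $J_0=1-Z-r$ therefore satisfies the hypotheses of Proposition~\ref{prop:periodic}. Let $m$ and $x_0$ be given by that proposition.

The rescaled Jacobians $J_l^h(x)=X_{n+l}'(x_h+\e x)$ satisfy $J_0^h\to J_0$ in $\mathcal C^\infty_{\rm loc}$, and by~\eqref{eqn:w},
\[
J_{l+1}^h=J_l^h-\partial\big(\partial+\e s(x_h+\e x)\big)\frac1{J_l^h}\,.
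\]
Since $J_0,\dots,J_{m-1}$ are positive near $x_0$, induction gives $J_l^h\to J_l$ in $\mathcal C^\infty$ near $x_0$ for $l\le m$. Thus $J_m^h(x_0)<0$ eventually, and $N(h)<n+m$ along the subsequence. With~\eqref{eqn:n} this proves $\limsup\e N(h)\le\tau$. Theorem~\ref{thm:lower} gives the reverse inequality.
\end{proof}

\subsection{Examples}
The target is again uniform on $\T$. The first example illustrates Theorem~\ref{thm:main}. The other two show that its lower limit can be a limit, but need not be.

\subsubsection*{Example 1: Breakdown from a single Fourier mode}
Let $p_0=\frac1{2\pi}(1+\frac12\cos x)$. The gradient flow is $\frac1{2\pi}(1+\frac12e^{-t}\cos x)$, and the linear explicit scheme $p_{k+1}=p_k+hp_k''$ converges to it. However, $p_0$ vanishes at $\pi\pm i\ln(2+\sqrt3)$, so $R=\ln(2+\sqrt3)$. Along a sequence of step sizes tending to zero, \eqref{eqn:FE} breaks down at time $hN(h)\sim(R/c_*)\sqrt h$, with $R/c_*\approx1.895$. Every nonconstant positive trigonometric polynomial has a complex zero, and so fails in the same way.

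\subsubsection*{Example 2: Breakdown at every small step size}
Fix $R\in(0,\infty)$, and let
\[
u=C_0+\sum_{\xi\ge1}\xi^{-4}e^{-R\xi}\cos\xi x\,,
\]
where $C_0$ normalizes $p_0=e^u$.

\begin{proposition}
For this datum, $\lim_{h\to0}\sqrt h\,N(h)=R/c_*$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:fold}, it suffices to show that every sequence $h\to0$ is excited. Let $K=\lfloor\kappa/\e\rfloor$ with $\kappa$ small. The constants below do not depend on $\kappa$. Put $\ell_k=R-c_*k\e$ and
\[
\langle f\rangle_k=\sup_\xi(1+|\xi|)^4e^{\ell_k|\xi|}|\hat f(\xi)|\,.
\]
We have $\|s\|_R+\|s'\|_R<\infty$ and $|1-y^2|e^{-c_*y}\le1$. So~\eqref{eqn:w} gives $\|w_{k+1}\|_{\ell_{k+1}}\le\|w_k\|_{\ell_k}+C\e^2$ as long as $\|w_k\|_{\ell_k}\le\e$. For small $\kappa$, the latter bound thus holds up to $K$.

In a product of $m$ factors with total frequency $\xi$, some factor has frequency at least $|\xi|/m$ in modulus. Hence $\langle w_k^m\rangle_k\le m^5\e^{m-1}\langle w_k\rangle_k$. With $G_k=\sum_{m\ge1}w_k^m$, it follows that
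\[
\big\langle h(sG_k)'+h(w_kG_k)''\big\rangle_{k+1}\le C\e\big(1+\langle w_k\rangle_k\big)\,.
\]
For the terms in which $s$ carries at least half of the frequency, we used $|\hat s(\xi)|\le|\xi|^{-3}e^{-R|\xi|}$, $\|G_k\|_{\ell_k}\le2\e$ and $h|\xi|(1+|\xi|)e^{-c_*y}\le C$.

The sequence $(L^k-1)u$ solves~\eqref{eqn:w} with these two terms removed, and $\langle(L^k-1)u\rangle_k\le C$. By Gronwall's inequality, $\langle w_K-(L^K-1)u\rangle_K\le C\kappa$. At the integer $\xi$ nearest to $y_*/\e$ we have $Kq(y)\to0$, so
\[
(1+\xi)^4e^{\ell_K\xi}|\hat w_K(\xi)|\ge\tfrac12\big(e^{-Kq(y)}-e^{-c_*Ky}\big)-C\kappa\ge\tfrac14
\]
for small $\kappa$ and $h$. This implies~\eqref{eqn:excited}.
\end{proof}

\subsubsection*{Example 3: Longer survival at exceptional step sizes}
Fix $R\in(0,\infty)$, and let $u=C_0+\sum_je^{-R\xi_j}\cos\xi_jx$, with integers $\xi_1<\xi_2<\cdots$ chosen inductively. The $j$-th partial sum is entire. By Theorem~\ref{thm:lower} there is $h_j<1/j$ for which it satisfies $N(h_j)\ge j/\sqrt{h_j}$. This inequality asserts the positivity of finitely many Jacobians, which depend continuously on $u$ in some $\mathcal C^m$ norm. It therefore persists for the full sum if all later frequencies are chosen large enough. The resulting datum has half-width exactly $R$, and
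\[
\liminf_{h\to0}\sqrt h\,N(h)=R/c_*\,,\qquad\limsup_{h\to0}\sqrt h\,N(h)=\infty\,.
\]
So the lower limit in Theorem~\ref{thm:main} cannot be replaced by a limit for general analytic data.

\end{document}
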